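\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,hyperref}

\title[Infinite runs of the simplex algorithm for cp-factorization]{Infinite runs of the simplex algorithm for rational cp-factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{defi}{Definition}[section]
\newtheorem{definition}[defi]{Definition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{lemma}[defi]{Lemma}

\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\MR}{{\mathcal{R}}}
\newcommand{\MV}{{\mathcal{V}}}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\begin{abstract}
We show that with bad pivot choices the simplex algorithm for rational cp-factorization of Dutour Sikiri\'c, Sch\"urmann and Vallentin can run forever on integral input. For every $n\geq 5$ we give two integral, nonnegative, positive definite $n\times n$ matrices that admit infinitely many strictly improving pivots from a suitable initial vertex. One has an integral cp-factorization; the other is not completely positive and is never rejected along the way. For nonnegative positive definite input the bound $n\geq 5$ is sharp. For $n\geq 10$ there are such examples with the standard initial vertex.
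\end{abstract}

\maketitle

\section{Introduction}

A symmetric $n\times n$ matrix $A$ is completely positive if it has a cp-factorization $A=\sum_i x_ix_i^{\sf T}$ with $x_i\in\R^n_{\geq0}$. We call the factorization integral if all $x_i$ are integral. A symmetric matrix $B$ is copositive if $B[x]=x^{\sf T}Bx\geq 0$ on $\R^n_{\geq 0}$, and such a $B$ with $\langle A,B\rangle=\Trace(AB)<0$ witnesses that $A$ is not completely positive. Deciding complete positivity is NP-hard \cite{DG}.

Dutour Sikiri\'c, Sch\"urmann and Vallentin \cite{DSV} search for exact certificates of both kinds by running the simplex method with objective $\langle A,\cdot\rangle$ on the locally finite polyhedron
\[
\MR^n=\{B \text{ symmetric}: B[x]\geq 1\text{ for all }x\in\Z^n_{\geq0}\setminus\{0\}\}.
\]
Its vertices were studied further by Dannenberg and Sch\"urmann \cite{DS}. Oertel and Sch\"urmann accelerated the pivot step \cite{OS1} and extended the theory to other cones \cite{OS2}. Since there are infinitely many vertices, termination is not automatic. The results we know on this point are of two kinds:
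\begin{enumerate}
\item If $A$ is in the interior of the completely positive cone, every choice of pivots terminates. If $A$ has a rational cp-factorization, \emph{some} choice of pivots finds one \cite[Theorem 3.1]{DSV}.
\item Simplex methods for semi-infinite programs may produce infinite trajectories \cite{AGL}. On $\MR^2$ this happens for certain \emph{irrational} inputs \cite[Section 4.1]{DSV}.
\end{enumerate}
This leaves open whether the choice of pivots matters in \cite[Theorem 3.1]{DSV}. Moreover, it is asked in \cite[Section 3.5]{DSV} whether the procedure can fail to find a witness when $A$ is not completely positive.

There is a good reason to expect that every choice of pivots terminates on rational input. Each pivot strictly decreases the objective, so cycling is impossible. The vertices of $\MR^2$ are half-integral (see \cite[Theorem 4.1]{DS}), so for $n=2$ the objective values form a discrete set. The values are also discrete in Voronoi's classical theory of positive definite forms, in every dimension.

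In this paper we show that this expectation is wrong. The matrices
\begin{equation}\label{eq:inputs}
A=\left(\begin{smallmatrix}
138&20&0&5&120\\
20&30&5&2&0\\
0&5&35&26&0\\
5&2&26&166&270\\
120&0&0&270&600
\end{smallmatrix}\right),\qquad
A'=\left(\begin{smallmatrix}
138&20&0&5&120\\
20&30&6&2&0\\
0&6&31&24&0\\
5&2&24&166&270\\
120&0&0&270&600
\end{smallmatrix}\right)
\end{equation}
are positive definite. The first has an integral cp-factorization and the second is not completely positive. For both, there is an infinite sequence of admissible pivots, starting at a suitable vertex, whose objective values decrease to $39/2$. So \cite[Theorem 3.1]{DSV} does not extend to arbitrary pivot rules, and the procedure can indeed fail to find a witness.

In Section~\ref{sec:runs} we collect some polyhedral tools and show that nonnegative positive definite examples do not exist for $n\leq4$. In Section~\ref{sec:path} we construct an infinite edge path, and in Section~\ref{sec:examples} we derive the examples for all $n\geq5$. In Section~\ref{sec:start} we obtain, for $n\geq10$, examples that start at the vertex used in the experiments of \cite{DSV}.

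Our pivots are chosen adversarially. We do not show that the heuristic pivot rules proposed in \cite{DSV} fail. Our results are also compatible with \cite[Conjecture 3.2]{DSV}, which asserts that a suitable rule always finds a witness. Singular inputs with $n\in\{3,4\}$ are not treated here.

\section{Runs and chains of faces}\label{sec:runs}

\subsection{Runs}

We identify symmetric matrices with quadratic forms. A vector $x\in\Z^n_{\geq0}$ is \emph{tight} for $B$ if $B[x]=1$. We use that every $B\in\MR^n$ is strictly copositive, that is, $B[x]>0$ on $\R^n_{\geq0}\setminus\{0\}$; see \cite[Lemma 2.3]{DSV17}.

At a vertex $P$ of $\MR^n$, Algorithm~1 of \cite{DSV} stops if $A$ lies in the cone $\MV(P)=\cone\{xx^{\sf T}: x\text{ tight for }P\}$. Otherwise it chooses an extreme direction $R$ of the dual cone $\MV(P)^*$ with $\langle A,R\rangle<0$ and moves to the neighboring vertex in direction $R$. The initial vertex is arbitrary. The version for general input, Procedure~3 of \cite{DSV}, also stops if $\langle A,P\rangle<0$ or if the chosen $R$ is copositive.

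\begin{definition}
An \emph{infinite run} for $A$ is a sequence $P_0,P_1,\ldots$ of vertices of $\MR^n$ such that $[P_k,P_{k+1}]$ is an edge and $\langle A,P_k\rangle>\langle A,P_{k+1}\rangle\geq0$ for all $k$.
\end{definition}

The direction of a bounded edge is not copositive. So no stopping criterion applies along an infinite run, and the infinite runs are exactly the nonterminating executions.

\subsection{Matrices with bounded diagonal}

The next proof is a variant of the compactness argument in \cite[Lemma 2.2]{DSV}.

\begin{lemma}\label{lem:bounded}
For all $n$ and $T\geq1$ there is an $L$ with the following property. If $B_{ii}\leq T$ for all $i$, and $B[x]\geq1$ for all nonzero $x\in\Z^n_{\geq0}$ with $\|x\|_1\leq L$, then $B\in\MR^n$. In particular, $\{B\in\MR^n: B_{ii}\leq T\text{ for all }i\}$ is a polyhedron.
\end{lemma}

\begin{proof}
Suppose that for each $L\geq2$ there is a counterexample $B^L$, with $B^L[x^L]<1$ and $\|x^L\|_1>L$. The inequalities for $e_i$ and $e_i+e_j$ show that all entries of $B^L$ are at least $-T$. After passing to a subsequence, $x^L/\|x^L\|_1$ converges to a vector $x$ with support $I$. Since
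\[
B^L_{ij}\,x^L_ix^L_j\leq 1+T\|x^L\|_1^2,
\]
the entries with $i,j\in I$ are bounded. So we may assume that the principal submatrices indexed by $I$ converge. Their limit $B$ lies in $\MR^{|I|}$. Then $\liminf B^L[x^L]/\|x^L\|_1^2\geq B[x_I]>0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:small}
For $n\leq4$, no nonnegative positive definite $n\times n$ matrix has an infinite run.
\end{theorem}

\begin{proof}
Let $A$ be such a matrix. For small $\varepsilon>0$ the matrix $A-\varepsilon\Id$ is nonnegative and positive semidefinite. For $n\leq4$ such matrices are completely positive \cite{MM}. Hence $\varepsilon\Trace P_k\leq\langle A,P_k\rangle\leq\langle A,P_0\rangle$ along a run. By Lemma~\ref{lem:bounded} only finitely many vertices satisfy this bound.
\end{proof}

\subsection{Partial matrices}

Let $G$ be a graph on $\{1,\ldots,n\}$. A \emph{partial matrix} on $G$ consists of diagonal entries and of entries for the edges of $G$. Let $\pi$ be the projection from symmetric matrices to partial matrices. Let $\MR_G$ be the set of partial matrices with $B[x]\geq1$ for all nonzero $x\in\Z^n_{\geq0}$ supported on a clique. The following is a lattice analogue of the copositive completion theorem in \cite{HJR}.

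\begin{lemma}\label{lem:completion}
We have $\pi(\MR^n)=\MR_G$.
\end{lemma}

\begin{proof}
The inclusion $\subseteq$ is clear. Given $B\in\MR_G$, set all missing entries equal to a large constant. Then the finitely many inequalities of Lemma~\ref{lem:bounded} hold.
\end{proof}

The next lemma allows us to construct runs without knowing the missing entries.

\begin{lemma}\label{lem:chain}
Let $F_0,F_1,\ldots$ be faces of $\MR^n$, on each of which the diagonal is bounded. Suppose that $\langle A,\cdot\rangle$ attains a minimum $m_k$ on $F_k$, that all minimizers lie in $F_{k+1}$, and that $m_k>m_{k+1}\geq0$. Then every vertex of $F_0$ is the start of an infinite run whose objective values tend to $\lim m_k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bounded} each $F_k$ is a polyhedron, and it contains no line. At a nonoptimal vertex of $F_k$ there is an improving edge of $F_k$, which is bounded because the minimum exists. So finitely many improving steps lead to an optimal vertex of $F_k$. This is a vertex of $F_{k+1}$, and we continue from there.
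\end{proof}

\section{An infinite edge path}\label{sec:path}

From now on $G$ is the graph on $\{1,\ldots,5\}$ whose nonedges are $13$, $25$ and $35$. Its maximal cliques are $\{1,2,4\}$, $\{2,3,4\}$ and $\{1,4,5\}$. Put
\begin{equation}\label{eq:vectors}
\begin{gathered}
q_1=(4,5,0,0,0),\quad q_2=(0,2,1,0,0),\quad q_3=(0,1,3,2,0),\quad q_4=(0,0,5,4,0),\\
u=(1,0,0,5,10),\quad v=(11,0,0,0,10),\quad v'=(0,0,0,11,20),
\end{gathered}
\end{equation}
and $\varphi(B)=B[v]+B[v']$.

\begin{theorem}\label{thm:path}
There is a path $\Gamma$ consisting of infinitely many bounded edges of $\MR_G$ along which
\begin{enumerate}
\item[(i)] the vectors $q_1,\ldots,q_4,u$ are tight, and $B_{23}=2B_{33}+2B_{34}$;
\item[(ii)] $\varphi$ strictly decreases and tends to $29/2$;
\item[(iii)] all diagonal entries increase.
\end{enumerate}
\end{theorem}

The proof occupies this section. We build the partial matrix from three principal blocks. The first two move along edges of their own polyhedra and prescribe $B_{44}$ as a function of $B_{11}$. The third can follow them only after a small deformation, and $\varphi-29/2$ measures this deformation. The data are chosen so that the deformation shrinks on every single edge.

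\subsection{Three blocks}

Each block carries two integral linear forms $w$ and $y$:
\[
\begin{array}{c|c|c|c}
\text{block}&w&y&\text{identity}\\ \hline
\{1,2\}&5x_1-4x_2&x_2-x_1&4y+w=x_1\\
\{2,3,4\}&4x_3-2x_2-5x_4&x_3-x_4&4y-w=2x_2+x_4\\
\{1,4,5\}&11x_5-10x_1-20x_4&4x_5-3x_1-7x_4&11y-4w=7x_1+3x_4
\end{array}
\]
By the identities, $w$ and $y$ have no common nontrivial zero in the nonnegative orthant of their block. The blocks cover all entries of a partial matrix on $G$. They share only $B_{11}$, $B_{22}$ and $B_{44}$, which we normalize as
\[
d_1=B_{11}/25,\qquad d_2=B_{22}/16,\qquad d_4=B_{44}/100 .
\]
We put $\delta=1/20$. The parameter $\tau$ ranges over the sufficiently large elements of $\Z+\frac15$, and $O(\cdot)$ refers to $\tau\to\infty$.

\subsection{The first two blocks}\label{ssec:driver}

For an integer $k\geq1$ and $\theta\in[-1,1]$ consider
\begin{equation}\label{eq:f}
f_{k,\theta}=w^2+(y-kw)\bigl(y-(k+\theta)w\bigr).
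\end{equation}
With $\xi=y-kw$, this is a convex combination of the forms $w^2\pm w\xi+\xi^2$. So it is at least $1$ for all integral $(w,y)\neq0$, with equality at $(w,y)=(0,1)$ and $(1,k)$. Since $f_{k,1}=f_{k+1,-1}$, these forms make up a path. In two variables it is part of the Farey structure in \cite[Section 4]{DSV}. In three variables it is a variant of the series of rank two matrices in \cite[Corollary 5.3]{DS}.

For fixed $k$, the tight vectors confine each of the first two blocks to the line $\{f_{k,\theta}:\theta\in\R\}$. In the first block, $(4,5)$ and $(4k+1,5k+1)$ give two independent equations. In the second block, a ternary form vanishing at $q_2,q_3,q_4$ is divisible by $w$. If it also vanishes at $(j,5k-1-2j,4k-1-2j)$ for $j=0,1$, then it is a multiple of $w(y-kw)$.

In the second block, $(1,-2,-2)$ lies in the kernel of $f_{k,\theta}$, which gives $B_{23}=2B_{33}+2B_{34}$. For large $k$ we have $B_{24}>0$. All diagonal entries of both blocks increase with $\theta$.

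Write $a=k+\frac15$ in the first block and $b=\frac k2-\delta$ in the second; each block has its own $k$ and $\theta$. Evaluating \eqref{eq:f} at unit vectors gives, for the first and the second block respectively,
\begin{align*}
d_1&=1+a(a+\theta), & d_2&=1+(a+\delta)(a+\delta+\theta),\\
d_2&=\tfrac14+(b+\delta)(b+\delta+\tfrac\theta2), & d_4&=\tfrac14+(b-\delta)(b-\delta+\tfrac\theta2).
\end{align*}
We let both blocks move simultaneously with the same $d_2$. Then $(d_1,d_4)$ traces a polygonal curve, which we call the \emph{driving curve}. Its slopes are
\begin{equation}\label{eq:slope}
\rho(a,b)=\frac{(a+\delta)(b-\delta)}{a(b+\delta)}.
\end{equation}
The first block passes from $a$ to $a+1$ at $d_2=(a+\frac12+\delta)^2+\frac34$. The second passes from $b$ to $b+\frac12$ at $d_2=(b+\frac14+\delta)^2+\frac3{16}$. Because $\frac3{16}<\frac34$, the pairs $(a,b)$ occur in the order
\begin{equation}\label{eq:order}
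(\tau,\tau+\tfrac14),\quad(\tau,\tau+\tfrac34),\quad(\tau+1,\tau+\tfrac34),\quad(\tau+1,\tau+\tfrac54),\quad\ldots
\end{equation}
Let $S_\tau$ be the segment of the driving curve with $(a,b)=(\tau,\tau+\frac14)$. It starts at
\begin{equation}\label{eq:start}
d_1=\tau^2+\frac3{16}+\frac{13}{16}\cdot\frac{\delta}{\tau+\delta},\qquad d_4=(\tau-\delta)^2+\frac3{16},
\end{equation}
and along it $d_1$ increases by $\tau+O(1)$.

\subsection{The third block}\label{ssec:third}

For the rest of this section, $w$ and $y$ belong to the block $\{1,4,5\}$. Define
\[
\omega=-\frac w2,\qquad \ell=\frac y2-\frac{3w}{20}=\frac{7x_5-10x_4}{20},\qquad z=\frac{x_5-2x_4}4,\qquad L_c=\ell+c\,\omega .
\]
We will use the following values:
\begin{equation}\label{eq:values}
\begin{array}{c|cccccc}
&e_1&e_4&e_5&u&v&v'\\ \hline
\omega&5&10&-11/2&0&0&0\\
\ell&0&-10\delta&7/20&1&7/2&3/2\\
z&0&-10\delta&1/4&0&5/2&-1/2
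\end{array}
\end{equation}
Let $c=k-\frac3{10}$ with $k\in\Z$, so that $c\in\tau+\frac12+\Z$ and $L_c=(y-kw)/2$. Put
\[
\Lambda_c=\{x\in\Z^3_{\geq0}: w(x)=1,\ y(x)=k\}.
\]
On $\Lambda_c$ we have $\omega=-\frac12$, and $L_{c'}=(c-c')/2$ for every real $c'$.

The cross product of the coefficient vectors of $w$ and $y$ is the primitive vector $(-3,7,10)$. Hence $\Lambda_c$ is an arithmetic progression with this difference, along which $z$ changes in steps of $1$. Its endpoints are $\frac c7v+O(1)$ and $\frac c3v'+O(1)$. Therefore
\begin{equation}\label{eq:rs}
r_c:=-2\min_{\Lambda_c}z=\tfrac13c+O(1),\qquad s_c:=2\max_{\Lambda_c}z=\tfrac57c+O(1).
\end{equation}

The forms that take the value $1$ at $u$ and on $\Lambda_c$ are exactly
\[
g_{c,\theta,p}=w^2+L_c\,(L_{c+\theta}+pz),\qquad \theta,p\in\R .
\]
Indeed, such a form differs from $w^2$ by a multiple of $L_c$, and $\omega,z$ span the linear forms vanishing at $u$. By \eqref{eq:values}, the form $g_{c,\theta,p}$ has
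\begin{equation}\label{eq:g}
d_1=4+c(c+\theta),\qquad d_4=4+(c-\delta)(c-\delta+\theta-\delta p),\qquad \varphi=\tfrac{29}2+8p .
\end{equation}

\begin{lemma}\label{lem:other}
Let $c=\tau\pm\frac12$ and $|\theta|\leq1$. Let $E$ be a form with $|E[x]|=O(\tau^{-1})(w^2+L_c^2)$ uniformly on $\R^3_{\geq0}$. Then $(g_{c,\theta,0}+E)[x]\geq1$ for all nonzero $x\in\Z^3_{\geq0}$ outside $\{u\}\cup\Lambda_{c-1}\cup\Lambda_c\cup\Lambda_{c+1}$. If $\theta=1$, this also holds on $\Lambda_{c-1}$.
\end{lemma}

\begin{proof}
With the integer $\xi=2L_c=y-kw$ we have
\[
g:=g_{c,\theta,0}[x]=w^2+\tfrac14\xi(\xi-\theta w)\geq\tfrac78w^2+\tfrac18\xi^2 .
\]
So $E$ changes $g$ by a factor $1+O(\tau^{-1})$, and it suffices to show that $g\geq\frac32$.

This is clear if $|w|\geq2$, or if $|w|=1$ and $|\xi|\geq2$. If $w=-1$, then $11y-4w\geq0$ gives $\xi\geq k\geq2$. If $w=0$, then $11y=7x_1+3x_4$. This has no nonnegative solution for $y=1$ and only the solution $u$ for $y=2$, while $y\geq3$ gives $g\geq\frac94$. The remaining case is $w=1$, $|\xi|\leq1$, which describes the three excluded progressions. For $\theta=1$ we have $g=\frac32$ on $\Lambda_{c-1}$.
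\end{proof}

To apply the lemma, we note that on $\R^3_{\geq0}$
\begin{equation}\label{eq:zbound}
|z|=O(|y|+|w|)=O(\tau)\,(|w|+|L_c|).
\end{equation}

\subsection{Passing from one progression to the next}\label{ssec:transition}

Abbreviate $L_\pm=L_{\tau\pm1/2}$, $\Lambda_\pm=\Lambda_{\tau\pm1/2}$, $r=r_{\tau+1/2}$ and $s=s_{\tau-1/2}$. Both $\Lambda_-$ and $\Lambda_+$ are tight for
\[
V=w^2+L_-L_+=g_{\tau-1/2,\,1,\,0}.
\]
However, $V$ does not lie over the driving curve, so we have to go around it. Put $Z_+=z-r\omega$ and $Z_-=z+s\omega$, and define
\[
E_1=L_-Z_+,\qquad E_3=L_+Z_-,\qquad E_2=\frac{E_1+E_3}2+\gamma Z_+Z_-,\qquad \gamma=\frac1{2(r+s-2)} .
\]
All three forms vanish at $u$. Number the points of $\Lambda_+$ by $j=Z_+$ and those of $\Lambda_-$ by $j=-Z_-$, so that $j=0,1,2,\ldots$ in both cases. Since $Z_+-Z_-=(r+s)/2$ on both progressions, the values at the $j$-th points are
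\begin{equation}\label{eq:onlines}
\begin{array}{c|ccc}
&E_1&E_2&E_3\\ \hline
\Lambda_-&0&\gamma j(j-1)&j/2\\
\Lambda_+&j/2&\gamma j(j-1)&0
\end{array}
\end{equation}

\begin{lemma}\label{lem:transition}
There are numbers $\lambda_i=\frac{35}{8}\tau^{-2}+O(\tau^{-3})$, $i=1,2,3$, such that the forms $X_i(\tau)=V+\lambda_iE_i$ lie in $\MR^3$ and have $(d_1,d_4)\in S_\tau$. From $X_1$ to $X_2$ to $X_3$, all diagonal entries increase and $\varphi$ strictly decreases.
\end{lemma}

\begin{proof}
Let $\rho=\rho(\tau,\tau+\frac14)$. The linear functional $N=(\rho d_1-d_4)/\delta$ is constant on $S_\tau$. From \eqref{eq:slope} we get
\[
\frac{1-\rho}\delta=\frac{\tau-\frac15}{\tau(\tau+\frac3{10})}=\frac1{\tau+\frac12}+O(\tau^{-3}).
\]
The form $V$ has $d_1=\tau^2+\frac{15}4$ and $d_4=(\tau-\delta)^2+\frac{15}4$. So by \eqref{eq:start} the value of $N$ on $S_\tau$ exceeds $N(V)$ by
\[
N_0=\frac{57}{16}\cdot\frac{1-\rho}\delta+\frac{13}{16}\cdot\frac\rho{\tau+\delta}=\frac{35}{8\tau}+O(\tau^{-2}).
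\]
By \eqref{eq:values}, both $(\ell+\alpha\omega)(z+\beta\omega)$ and $(z+\alpha\omega)(z+\beta\omega)$ have $d_1=\alpha\beta$ and $d_4=(\alpha-\delta)(\beta-\delta)$. For these products we therefore have
\[
N=\alpha+\beta-\delta-\alpha\beta\,\frac{1-\rho}\delta .
\]
By \eqref{eq:rs}, $\gamma=\frac{21}{44\tau}+O(\tau^{-2})$ and $N(Z_+Z_-)=\frac{13}{21}\tau+O(1)$. Also $\varphi(Z_+Z_-)=\frac{13}2$. This gives the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc|c}
&E_1&E_2&E_3&\text{error}\\ \hline
d_1&-\frac13\tau^2&\frac4{21}\tau^2&\frac57\tau^2&O(\tau)\\
N&\tau-\delta-\frac56&\tau-\delta+\frac{17}{132}&\tau-\delta+\frac12&O(\tau^{-1})\\
\varphi/8&1&1+\frac{273}{704\tau}&1&O(\tau^{-2})\\
8N/\varphi&\tau-\delta-\frac56&\tau-\delta-\frac{547}{2112}&\tau-\delta+\frac12&O(\tau^{-1})
\end{array}
\]
Set $\lambda_i=N_0/N(E_i)$. Then $X_i$ lies over the line containing $S_\tau$, and $d_1(X_i)-d_1(V)$ tends to $-\frac{35}{24}$, $\frac56$ and $\frac{25}8$ for $i=1,2,3$. At the start of $S_\tau$, the difference $d_1-d_1(V)$ tends to $-\frac{57}{16}<-\frac{35}{24}$. So the three points lie on $S_\tau$ in this order, and $d_1$ and $d_4$ increase. The entry $B_{55}$ increases as well, since $E_i[e_5]=\omega(e_5)^2d_1(E_i)+O(\tau)$.

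We have $\varphi(X_i)=\frac{29}2+N_0\,\varphi(E_i)/N(E_i)$. This decreases with $i$ because the last row of the table increases.

Finally, $X_i[u]=1$, and $X_i\geq1$ on $\Lambda_\pm$ by \eqref{eq:onlines}. By \eqref{eq:zbound} we have $|E_i[x]|=O(\tau)(w^2+L_-^2)$ on $\R^3_{\geq0}$. So Lemma~\ref{lem:other} with $c=\tau-\frac12$ and $\theta=1$ covers all other vectors.
\end{proof}

\subsection{Keeping one progression tight}\label{ssec:slide}

Let $c=\tau+\frac12$. Both $X_3(\tau)$ and $X_1(\tau+1)$ are of the form $g_{c,\theta,p}$:
\begin{equation}\label{eq:ends}
\begin{aligned}
X_3(\tau)&:\quad p=\lambda_3(\tau), &\theta-ps_{c-1}&=-1,\\
X_1(\tau+1)&:\quad p=\lambda_1(\tau+1), &\theta+pr_{c+1}&=1.
\end{aligned}
\end{equation}
By \eqref{eq:g}, the pair $(d_1,d_4)$ determines $(\theta,p)$. So we can join these two forms within the family $g_{c,\theta,p}$ by following the driving curve.

\begin{lemma}\label{lem:slide}
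This path lies in $\MR^3$. Along it all diagonal entries increase and $\varphi$ strictly decreases.
\end{lemma}

\begin{proof}
We differentiate with respect to $d_1$. By \eqref{eq:g} and \eqref{eq:slope} we have $\theta'=1/c$ and
\[
p'=\frac1\delta\Bigl(\frac1c-\frac{\rho(a,b)}{c-\delta}\Bigr)
=-\frac{c(2b-a-c)+(a-c)(b-c+\delta)}{c\,(c-\delta)\,a\,(b+\delta)} .
\]
The path meets exactly the four segments listed in \eqref{eq:order}. On them the numerator of the last fraction equals
\[
\tfrac1{10},\qquad c-\tfrac3{20},\qquad \tfrac3{20},\qquad c+\tfrac25 .
\]
Thus $p'<0$ and $p'=O(\tau^{-3})$. In particular $\varphi$ strictly decreases, and $0<p=O(\tau^{-2})$ by \eqref{eq:ends}. The entry $B_{55}$ increases because $L_c(e_5)<0$ and $\theta\omega(e_5)+pz(e_5)$ decreases.

The vector $u$ and the points of $\Lambda_c$ are tight. As $p>0$, the inequalities for $\Lambda_{c-1}$ and $\Lambda_{c+1}$ amount to
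\[
\theta-ps_{c-1}\geq-1\qquad\text{and}\qquad\theta+pr_{c+1}\leq1 .
\]
Both left-hand sides have derivative $1/c+O(\tau^{-2})>0$, so both inequalities follow from \eqref{eq:ends}. They imply $|\theta|\leq1$. By \eqref{eq:zbound}, Lemma~\ref{lem:other} applies with $E=pL_cz$ and covers the remaining vectors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Let the first two blocks move as in Section~\ref{ssec:driver}. Let the third block move along the segments $[X_1(\tau),X_2(\tau)]$ and $[X_2(\tau),X_3(\tau)]$, then to $X_1(\tau+1)$ as in Lemma~\ref{lem:slide}, and so on. The shared entries agree, so we obtain a polygonal path of partial matrices satisfying (i)--(iii).

We have verified the inequalities for the three blocks. Those for the clique $\{1,2,4\}$ follow from the first block, because $B_{24}>0$, $B_{14}=50\tau^2+O(\tau)>0$ and $B_{44}\geq1$. So the path lies in $\MR_G$.

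Next we show that each segment lies in an edge. The tight vectors confine the first two blocks to a line with parameter $d_1$. We claim that they confine the third block to a plane on which $(d_1,d_4)$ are coordinates. For the segments in Lemma~\ref{lem:slide} this is \eqref{eq:g}. On $[X_i,X_{i+1}]$, by \eqref{eq:onlines}, the tight vectors include $u$, two points of one progression and one point of the other. These are four distinct projective points, not all collinear, so they impose independent conditions on a ternary form. The resulting plane contains $V$, $X_i$ and $X_{i+1}$, whose images in the $(d_1,d_4)$-plane are not collinear. This proves the claim.

Hence the tight vectors of a segment cut out a line, and the segment lies in an edge of $\MR_G$. This edge is bounded, since in the first block the vectors with $(w,y)=(1,k\pm1)$ force $|\theta|\leq1$. A path in the union of the edges along which $\varphi$ strictly decreases can leave an edge only at its lower endpoint. So, after removing an initial piece, our path consists of entire edges.
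\end{proof}

\section{Two $5$-dimensional examples}\label{sec:examples}

\subsection{Input with an integral cp-factorization}

\begin{theorem}\label{thm:inside}
Let $n\geq5$ and let $A$ be as in \eqref{eq:inputs}. Then $A\oplus\Id_{n-5}$ is positive definite, has an integral cp-factorization, and has an infinite run.
\end{theorem}

\begin{proof}
The matrix $A$ is the sum of $xx^{\sf T}$ over the seven vectors \eqref{eq:vectors}. The vectors $q_1,q_2,q_4,v',v$ are supported on the edges of a $5$-cycle, so their determinant is a sum of two positive terms. Hence $A$ is positive definite.

Since $A$ vanishes on the nonedges of $G$, the value $\langle A,B\rangle$ depends only on $\pi(B)$. Along $\Gamma$ it equals $5+\varphi$, which strictly decreases to $39/2$. By Lemma~\ref{lem:completion}, the preimages in $\MR^5$ of the edges of $\Gamma$ satisfy the assumptions of Lemma~\ref{lem:chain}. For $n>5$ we add isolated vertices to $G$ and keep their diagonal entries equal to $1$.
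\end{proof}

\subsection{Input that is not completely positive}

\begin{theorem}\label{thm:outside}
Let $n\geq5$ and let $A'$ be as in \eqref{eq:inputs}. Then $A'\oplus\Id_{n-5}$ is nonnegative and positive definite, is not completely positive, and has an infinite run.
\end{theorem}

\begin{proof}
The Schur complement of the entry $600$ in $A'$ is
\[
\left(\begin{smallmatrix}114&20&0&-49\\20&30&6&2\\0&6&31&24\\-49&2&24&89/2\end{smallmatrix}\right),
\]
with leading principal minors $114$, $3020$, $89516$ and $309696$. So $A'$ is positive definite.

Let $H$ be the Horn matrix, with $H_{ij}=-1$ if $i-j\equiv\pm1 \pmod 5$ and $H_{ij}=1$ otherwise. It is copositive \cite{HN}, and hence so is $SHS$ for $S=\diag(10,8,17,20,11)$. Summing separately over the diagonal, the pairs with $H_{ij}=-1$ and the remaining pairs, we find
\[
\langle A',SHS\rangle=163679-166352+2640=-33 .
\]
Thus $A'$ is not completely positive, and neither is $A'\oplus\Id_{n-5}$.

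Finally, $\langle A'-A,B\rangle=2(B_{23}-2B_{33}-2B_{34})$ vanishes along $\Gamma$. So the run constructed for Theorem~\ref{thm:inside} is an infinite run here as well.
\end{proof}

By Theorem~\ref{thm:small}, nonnegative positive definite matrices with an infinite run exist exactly for $n\geq5$. In both examples the objective is integral and its values converge, so the vertices on the run have unbounded denominators.

\section{Starting from the standard vertex}\label{sec:start}

The initial vertex suggested in \cite{DSV} is $\frac12Q_{\mathsf A_n}$, the matrix of the form $\sum_ix_i^2-\sum_ix_ix_{i+1}$. To reach $\Gamma$ from there, we attach to each of the five coordinates a $2\times2$ block that rewards the growth of its diagonal entry for a while.

\begin{lemma}\label{lem:pendant}
For every integer $K\geq2$ there is a path $C(t)$, $t\geq1$, along bounded edges of $\MR^2$ with $C(t)_{11}=t$ and $C(1)=\frac12Q_{\mathsf A_2}$, such that $h(t)=C(t)[(1,K)]$ has the following properties. It is convex, strictly decreasing for $t\leq K^2-K+1$, and equal to $1$ afterwards. For fixed $t$ we have $h(t)=K^2+O(K)$ as $K\to\infty$.
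\end{lemma}

\begin{proof}
First use the forms \eqref{eq:f} with $(w,y)=(x_1,x_2)$ and $k=1,\ldots,K-1$. Here $t=1+k(k+\theta)$ and $h=1+(K-k)(K-k-\theta)$, so $h$ has the increasing slopes $-(K-k)/k$. Then use \eqref{eq:f} with $(w,y)=(Kx_1-x_2,x_1)$ and $k=1,2,\ldots$. Here $h=1$, and $t$ increases to infinity. The two parts meet in the form $w^2-wy+y^2$, written in the second pair of coordinates.
\end{proof}

\begin{theorem}\label{thm:start}
For every $n\geq10$ there are two integral, nonnegative, positive definite $n\times n$ matrices with an infinite run starting at $\frac12Q_{\mathsf A_n}$. One has an integral cp-factorization and the other is not completely positive.
\end{theorem}

\begin{proof}
Let $M\in\{A,A'\}$. For $D\in[1,\infty)^5$ put
\[
\psi(D)=\min\{\langle M,B\rangle: B\in\MR^5,\ \diag B=D\}.
\]
Since $M$ is nonnegative, Lemma~\ref{lem:bounded} shows that $\psi$ is finite, convex and piecewise linear. It induces a locally finite polyhedral subdivision of $[1,\infty)^5$. For each cell $\sigma$, the set
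\[
F(\sigma)=\{B\in\MR^5:\diag B\in\sigma,\ \langle M,B\rangle=\psi(\diag B)\}
\]
is the preimage of a face of the epigraph of $\psi$. Hence it is a face of $\MR^5$.

\smallskip
\emph{Step 1: A vertex of the subdivision on $\Gamma$.}
Let $Y$ be the point of $\Gamma$ over the end of $S_\tau$, for a large $\tau$. The two segments at $Y$ have different slopes \eqref{eq:slope}. So $Y$ is determined by the set $T$ of its tight vectors that are supported on blocks.

We claim that in each block the off-diagonal part of $M$ lies in the interior of the cone generated by the off-diagonal parts of the $xx^{\sf T}$ with $x\in T$. For the first block this is clear. In the second block, $q_2,q_3,q_4$ give $(2,0,0)$, $(3,2,6)$ and $(0,0,20)$, and both $(5,2,26)$ and $(6,2,24)$ are positive combinations of these. In the third block, the off-diagonal part of $M$ is the sum of the three independent vectors given by $u,v,v'$. For large $\tau$, the directions of $u=(v+5v')/11$, $v$ and $v'$ are arbitrarily close to directions of points in $\Lambda_{\tau+1/2}\subseteq T$. This proves the claim.

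Consequently $M-\Delta=\sum_{x\in T}\alpha_xxx^{\sf T}$ with a diagonal matrix $\Delta$ and all $\alpha_x>0$. The minimizers of $\langle M-\Delta,\cdot\rangle$ on $\MR^5$ are thus exactly the matrices with $\pi(B)=Y$. So $D^*=\diag Y$ is a vertex of the subdivision, and $F(\{D^*\})=\{B\in\MR^5:\pi(B)=Y\}$.

\smallskip
\emph{Step 2: A path from $\mathbf 1=(1,\ldots,1)$ to $D^*$.}
Put $\bar h(D)=\sum_jh(D_j)$, and choose $K$ so large that $\bar h(D^*)>4h(1)+1$. On the set $\Omega=\{D:\bar h(D)\geq\bar h(D^*)\}$ all coordinates are then less than $K^2-K+1$.

Let $D\neq\mathbf 1$ be a vertex of the subdivision in $\Omega$. The function $\bar h$ has a subgradient at $D$ whose coordinates are all negative, so this subgradient is positive on $\mathbf 1-D$. The direction $\mathbf 1-D$ points into a cell at $D$, so the subgradient is also positive on the direction of some edge at $D$. By convexity, $\bar h$ strictly increases along this edge. The edge therefore stays in the bounded set $\Omega$ and ends at another vertex.

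Starting at $D^*$, we reach $\mathbf 1$ after finitely many such steps. Reversing them gives an edge path from $\mathbf 1$ to $D^*$ along which $\bar h$ strictly decreases. We continue it by the diagonal of $\Gamma$ from $Y$ on. There $\bar h$ does not increase, by Theorem~\ref{thm:path}(iii).

\smallskip
\emph{Step 3: The run.}
Let $n=10$. Place $M$ on the odd coordinates and put
\[
M^+=M+\mu\sum_{j=1}^5(e_{2j-1}+Ke_{2j})(e_{2j-1}+Ke_{2j})^{\sf T}
\]
with a positive integer $\mu$. Cut the edges of the path from Step~2 into maximal segments on which every $C(D_j)$ stays in one edge of $\MR^2$. For the $k$-th segment, let $F_k$ be the face of $\MR^{10}$ defined by two conditions:
\begin{enumerate}
\item the principal submatrix on the odd coordinates lies in the face of $\MR^5$ belonging to the current edge, which is either $F(\sigma)$ or the preimage of an edge of $\Gamma$;
\item each block $\{2j-1,2j\}$ lies in the corresponding edge of $\MR^2$.
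\end{enumerate}
Let $F_0$ be the face on which these five blocks all equal $\frac12Q_{\mathsf A_2}$. It contains $\frac12Q_{\mathsf A_{10}}$. The diagonal is bounded on each $F_k$.

By Lemma~\ref{lem:completion}, the minimizers of $\langle M^+,\cdot\rangle$ on $F_0$ lie in $F_1$. By the same lemma, for $k\geq1$ the odd part $D$ of the diagonal ranges on $F_k$ exactly over the $k$-th segment. On the finitely many segments before $D^*$ the objective is $\psi+\mu\bar h$, which strictly decreases if $\mu$ is large. After $D^*$ it is $5+\varphi+\mu\bar h$, which is positive and strictly decreases. So the minimizers on $F_k$ are the matrices over the end of the segment. They lie in $F_{k+1}$; at $D^*$ this follows from Step~1. Lemma~\ref{lem:chain} now gives the run.

\smallskip
\emph{Step 4: The input.}
The matrix $M^+$ is integral, nonnegative and positive definite. For $M=A$ it has an integral cp-factorization.

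Let $M=A'$, and suppose that $M^+$ has a cp-factorization. The vectors with a nonzero coordinate $2j$ are supported on $\{2j-1,2j\}$. They produce the entries $\mu K$ and $\mu K^2$, so by the Cauchy--Schwarz inequality they contribute at least $\mu$ to the diagonal entry $2j-1$. The other vectors then factorize $A'$ minus a nonnegative diagonal matrix. This would make $A'$ completely positive, contrary to Theorem~\ref{thm:outside}.

For $n>10$ we take $M^+\oplus\Id_{n-10}$ and require in every $F_k$ that the additional diagonal entries equal $1$.
\end{proof}

\end{document}
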